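\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\nn}[1]{[\![#1]\!]}
\title{A Short Convergence Proof for Faster Adaptive Federated Learning,\\ with a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
FAFED combines local variance-reduced steps with a shared adaptive matrix. Its convergence theorem gives $\tilde O(\epsilon^{-3})$ samples and $\tilde O(\epsilon^{-2})$ communication rounds, and the published proof takes seven lemmas and a Lyapunov argument. In this paper, we derive the bound, with no worse numerical constants, from two short lemmas and the triangle inequality in one weighted norm. The statement itself needs a correction. The published proof omits the jump that each worker makes when the models are averaged, and we show by a counter-example that the theorem is false when the number $q$ of local steps is large. Our proof covers FAFED itself for $q\le100$. It covers every $q$ once the jump is spread over several steps, a one-line change that keeps the step sizes, batch sizes and communication. Both complexities are thus recovered without large batches.
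\end{abstract}

\section{Introduction}
In federated learning (FL), $N$ workers train one model and communicate with a server once every $q$ steps \citep{mcmahan}. We study the smooth non-convex problem
\begin{equation}
\min_{x\in\mathbb R^d} f(x):=\frac1N\sum_{i=1}^N f_i(x),\qquad f_i(x)=\E_{\xi\sim\mathcal D_i}f_i(x;\xi),
\end{equation}
where the distributions $\mathcal D_i$ may differ. \citet{wu} proposed the adaptive method FAFED for this problem. Their main result (Theorem 2 there) is an explicit bound on the average gradient norm. Its proof unrolls a nested recursion for the squared disagreement between workers and feeds the result, round by round, into a Lyapunov function.

It is natural to ask whether a short proof exists. We find that one does: if norms are left unsquared and are taken over the whole run, the nested recursion becomes one linear inequality between numbers.

The short argument also exposes a missing term. The published proof uses $x_{t+1,i}-x_{t,i}=-\eta_tA_t^{-1}m_{t,i}$ for all $t$, but at a communication step worker $i$ moves by a further $\bar x_t-x_{t,i}$. Because of this jump, the printed theorem is false for unrestricted $q$. For $q>100$ we therefore prove the bound for a repaired algorithm, and not for the printed one.

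\medskip\noindent\textbf{Contributions} Our results, collected in Table~\ref{tb}, are as follows.
\begin{itemize}
\item We give a short, self-contained proof of the FAFED bound (Theorem~\ref{th:2}). It keeps the original decreasing step sizes and the dependence on $N$, $q$, the batch size, the noise and the heterogeneity. The whole proof is in the last two sections, and it does not depend on the counter-example.
\item We show that FAFED with the recommended parameters can have average gradient norm of order $T^{-1/6}$, where $\tilde O(T^{-1/3})$ is claimed (Theorem~\ref{th:1}). Gradual averaging restores the claimed rate.
\end{itemize}

\begin{table}[h]
\centering
\begin{tabular}{lllll}
\hline
\textbf{Averaging} & \textbf{Local steps} & \textbf{Batch size} & \textbf{Bound} & \textbf{Reference}\\
\hline
Original & $q\le100$ & $b$ & holds & Theorem~\ref{th:2}\\
Original & large $q$ & $b$ & fails & Theorem~\ref{th:1}\\
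Gradual & any $q$ & $b$ & holds & Theorem~\ref{th:2}\\
Original & any $q$ & $b$, but $\lceil q/100\rceil b$ once per round & holds & Remark~\ref{rem:batch}\\
\hline
\end{tabular}
\caption{Status of the FAFED bound. All rows use the same step sizes and momentum parameters.}
\label{tb}
\end{table}

\section{Related Works}
\subsection{Federated Learning}
The closest analysis to that of \citet{wu} is the one for STEM \citep{stem}, a non-adaptive method with the same averaging step. Its parameters differ, and we make no formal claim about its theorem. CE-LSGD \citep{patel} uses a large batch in each round, as our Remark~\ref{rem:batch} does. FedAvg-M-VR \citep{cheng} anchors the estimator at a server model and needs no bound on heterogeneity. These results concern other algorithms and do not imply the FAFED bound.

Several of our ingredients are borrowed. Lemma~\ref{lem:2} is the variance argument of STORM \citep{storm}. Bounding norms of whole sequences by one another follows the small-gain method of \citet{nedic}. \citet{xin} sum errors over time for a decentralized STORM method, and their variance recursion retains the disagreement term that is at issue here. \citet{qin} also distinguish synchronization steps from local steps, in the analysis of a different method. Moving workers only part of the way to a common point goes back at least to elastic averaging \citep{easgd}.

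\subsection{Adaptive Methods}
\citet{reddi} apply adaptive steps at the server, while \citet{chen} share the adaptive learning rate among workers. FAFED combines such sharing with variance reduction. Its convergence metric, and the passage from that metric to the gradient norm, follow SUPER-ADAM \citep{huang}; we keep both. The FAFED complexities are still quoted in recent work \citep{wang}, and we know of no earlier correction or shorter proof.

\section{Preliminaries}
\textbf{Notations}: $\|\cdot\|$ is the Euclidean or spectral norm. For a family $z=(z_i)_{i=1}^N$ we write $\bar z=\frac1N\sum_iz_i$ and $\tilde z_i=z_i-\bar z$. The latest communication time is $s_t=q\lfloor t/q\rfloor$. The mean sample gradient over a batch $\mathcal B$ is $\nabla f_i(x;\mathcal B)$, and all samples are independent. Squares and roots of vectors are taken coordinate-wise.

\begin{assumption}\label{ass:1}
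For all $i,j,x$, we have $\E\nabla f_i(x;\xi)=\nabla f_i(x)$ and
\[
\E\|\nabla f_i(x;\xi)-\nabla f_i(x)\|^2\le\sigma^2,\qquad \|\nabla f_i(x)-\nabla f_j(x)\|\le\zeta .
\]
\end{assumption}

\begin{assumption}\label{ass:2}
For all $i,x,x'$, we have $\E\|\nabla f_i(x;\xi)-\nabla f_i(x';\xi)\|^2\le L^2\|x-x'\|^2$.
\end{assumption}

\citet{wu} ask in words that each sample gradient be $L$-Lipschitz, which implies Assumption~\ref{ass:2}. Their displayed formula omits the squares, but their proof uses them.

\begin{assumption}\label{ass:3}
$f^*=\inf f>-\infty$. We write $\Delta=\E[f(\bar x_0)-f^*]$.
\end{assumption}

\begin{assumption}\label{ass:4}
For all $i,x$, we have $\|\nabla f_i(x)\|\le G$.
\end{assumption}

Their remaining assumption, $A_t\succeq\rho I$, holds by construction.

\begin{definition}
A random point $x$ is $\epsilon$-stationary if $\E\|\nabla f(x)\|\le\epsilon$.
\end{definition}

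\section{Faster Adaptive Federated Learning Revisited}
Algorithm~\ref{alg} restates FAFED. The parameters of \citet{wu} are
\begin{equation}\label{eq:par}
\begin{gathered}
\bar h=\frac{N^{2/3}}L,\qquad w_t=\max\Big\{\frac32,\ (12Lq\bar h)^3-t\Big\},\qquad \eta_t=\frac{\rho\bar h}{(w_t+t)^{1/3}},\qquad B=bq,\\
\alpha_{t+1}=c\eta_t^2,\qquad c=\frac1{12Lq\bar h^3\rho^2}+\frac{60L^2}{bN\rho^2}\le\frac{120L^2}{bN\rho^2},
\end{gathered}
\end{equation}
where the last inequality is one of their hypotheses. We first show what goes wrong for large $q$. We then give the repair and state the convergence theorem.

\begin{algorithm}[h]
\caption{FAFED \citep{wu}}\label{alg}
\begin{algorithmic}[1]
\STATE Set $x_{0,i}=\bar x_0$, $m_{0,i}=\nabla f_i(\bar x_0;\mathcal B_{0,i})$ and $v_{0,i}=m_{0,i}^2$, using batches of size $B$. Fix $\beta\in(0,1)$.
\FOR{$t=0,1,\dots,T$ and all workers $i$}
\STATE If $q\mid t$, replace $m_{t,i},v_{t,i}$ by $\bar m_t,\bar v_t$ and set $A_t=\mathrm{diag}(\sqrt{\bar v_t}+\rho)$. Otherwise $A_t=A_{t-1}$.
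\STATE If $q\mid t$, set $x_{t+1,i}=\bar x_t-\eta_tA_t^{-1}\bar m_t$. Otherwise $x_{t+1,i}=x_{t,i}-\eta_tA_t^{-1}m_{t,i}$.
\STATE Draw a batch $\mathcal B_{t+1,i}$ of size $b$.
\STATE $m_{t+1,i}=\nabla f_i(x_{t+1,i};\mathcal B_{t+1,i})+(1-\alpha_{t+1})\big(m_{t,i}-\nabla f_i(x_{t,i};\mathcal B_{t+1,i})\big)$
\STATE $v_{t+1,i}=\beta v_{t,i}+(1-\beta)\nabla f_i(x_{t+1,i};\mathcal B_{t+1,i})^2$
\ENDFOR
\STATE Return $\bar x_t$ for a uniformly random $t\in\{1,\dots,T\}$.
\end{algorithmic}
\end{algorithm}

\subsection{Failure of Abrupt Averaging}
The jump in step 4 can have length of constant order, and step 6 estimates the resulting change of gradient from only $b$ samples. The error then persists for about $q^2$ steps. In our example it pushes the model over a hill and onto a long, gentle slope.

\begin{theorem}\label{th:1}
Let $d=1$, $N=2$, $b=L=\rho=1$ and $T=N^2q^3$. For every large $q$ there is a problem with $1$-Lipschitz sample gradients, $\sigma,\zeta,G\le1$ and $\Delta\le4$, on which Algorithm~\ref{alg} with parameters \eqref{eq:par} satisfies
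\[
\frac1T\sum_{t=1}^T\E|f'(\bar x_t)|\ge c_0T^{-1/6}.
\]
Here $c_0>0$ is an absolute constant. The bound claimed by \citet{wu} is $O(T^{-1/3}\sqrt{\ln T})$.
\end{theorem}

\begin{proof}
Throughout the run, $\eta_t=\eta=1/(12q)$ and $\alpha_t=\alpha\in[\frac1{5q^2},\frac1{4q^2}]$. Put $\delta=10^{-5}$, $\mu=\delta/8$ and $\gamma=\mu/(10\sqrt q)$. Define a continuous function $F$, linear between the listed intervals, by
\[
F=-1\text{ on }(-\infty,2],\quad F=\mu\text{ on }[4,\tfrac{\mu q}{50}],\quad F=-\gamma\text{ on }[\tfrac{\mu q}{50}+1,\gamma q^2],\quad F=0\text{ on }[\gamma q^2+1,\infty).
\]
Let $\phi(x)=(\min\{x,\frac1{50}-x\})_+$. Set $a_0=0$, $a_{t+1}=a_t+\frac\eta2(1-\phi(a_t))$ and $a=a_q$. Then $a\ge0.99/24$, and
\[
\frac1{24}-a=\frac\eta2\sum_{t<q}\phi(a_t)\ge\sum_{t<q}(a_{t+1}-a_t)\phi(a_t)\longrightarrow\int\phi=10^{-4}.
\]
So $a+2\delta\le1/24$ for large $q$. With $\psi(x)=\min\{\delta,(x-a)_+\}$ and a fair sign $\xi$, take $\bar x_0=0$ and
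\[
f_1'(x;\xi)=F(x)+\phi(x)+\xi\psi(x),\qquad f_2'(x;\xi)=F(x).
\]
The functions $F,\phi,\psi$ are $1$-Lipschitz and vary on disjoint intervals, and $\sigma,\zeta,G\le1$. To the right of $4$, $f$ first rises by $\mu^2q/50-O(1)$ and then falls by at most $\gamma(\gamma q^2+1)=\mu^2q/100+o(1)$. Hence $\Delta\le4$.

\emph{The first round.} We have $A_0=2$, and no noise is met up to time $q$. Thus $m_{t,i}=f_i'(x_{t,i})$, $x_{t,1}=a_t$ and $x_{t,2}=t\eta/2$ for $t\le q$. In particular $m_{q,i}=-1$, and $x_{q+1,i}\ge\bar x_q\ge a+\delta$.

\emph{The error.} We claim that $x_{t,i}\ge a+\delta$ for all $t>q$. Suppose this holds up to time $t$, and put $e_{k,i}=m_{k,i}-F(x_{k,i})$. Then $e_{q,i}=0$ and $(e_{q+1,1},e_{q+1,2})=(\delta\xi_{q+1},0)$. For $q+1<k\le t$, step 6 gives
\begin{equation}\label{eq:cerr}
e_{k,1}=(1-\alpha)e_{k-1,1}+\alpha\delta\xi_k,\qquad e_{k,2}=(1-\alpha)e_{k-1,2}.
\end{equation}
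Step 3 preserves $\bar e_k$ and resets the two errors to $\bar e_k\pm\frac12(F(x_{k,1})-F(x_{k,2}))$. Hence $|\bar e_k|\le\delta$, $|e_{k,i}|\le2$ and $|m_{k,i}|\le3$. For $q\mid s$, the $q$ iterates after the common point $\bar x_{s+1}$ therefore lie within $3q\eta=1/4$ of it.

Now choose $s$ with $q\mid s$ and $s<t\le s+q$. If $\bar x_{s+1}\ge1$, then $x_{t+1,i}\ge3/4$. Otherwise $x_{k,i}<2$ for $s\le k\le t$, so $F(x_{k,i})=-1$ and $|e_{k,i}|\le\delta$ for these $k$. Then $m_{t,i}<0$ and $x_{t+1,i}\ge\min_jx_{t,j}$. This proves the claim, and also shows that $|x_{t,i}-\bar x_t|\le1/2$.

By \eqref{eq:cerr}, $\bar e_t=\frac\delta2(1-\alpha)^{t-q-1}\xi_{q+1}+Z_t$, where $Z_t$ is a combination of independent signs whose squared coefficients sum to at most $\alpha$. Hoeffding's inequality gives $\Pr(\max_{t\le T}|Z_t|>\gamma)\le2Te^{-\gamma^2/(2\alpha)}\to0$. So with probability at least $1/3$,
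\begin{equation}\label{eq:event}
\big|\bar e_t+\tfrac\delta2(1-\alpha)^{t-q-1}\big|\le\gamma\qquad(q<t\le T).
\end{equation}

\emph{The trajectory.} Assume \eqref{eq:event}. For $q<t\le q^2$ we have $\bar m_t\le\mu-\frac38\delta+\gamma\le-\mu$. Since $1\le A_t\le3$ and $|\bar m_t|\le3$, it follows that $\mu q/40\le\bar x_{q^2}\le q/4$. While $\bar x_t\in[\mu q/40,\gamma q^2-1]$, both workers see $F=-\gamma$, so
\[
0\le-\bar m_t\le2\gamma+(1-\alpha)^{t-q-1}.
\]
Thus $\bar x_t$ does not decrease, and it stays below $q/4+\eta(2\gamma T+1/\alpha)\le\frac23\gamma q^2+q<\gamma q^2-1$. Therefore $|f'(\bar x_t)|=\gamma$ for all $q^2\le t\le T$. The average in the theorem is at least $\gamma/4$, which is a constant multiple of $T^{-1/6}$.
\end{proof}

Lemma 4 of \citet{wu} treats $x_{t,i}$ as equal to $\bar x_t$ when $q\mid t$. One might therefore read their algorithm as overwriting $x_{t,i}$ by $\bar x_t$ before step 6. That version fails too. In the construction, replace $\xi$ by $1$ and subtract $\min\{\delta,(x-\frac1{50})_+\}$ from $\phi$. We still have $a+2\delta\le1/24$, but now $\bar m_q=-1-\delta/2$. From time $q$ on, the workers coincide and have gradient $F$. So $\bar e_t=-\frac\delta2(1-\alpha)^{t-q}$, which satisfies \eqref{eq:event}, and the last part of the proof applies.

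Both examples are asymptotic in $q$ and say nothing about practical performance.

\subsection{Gradual Averaging Method}
Fix an integer $1\le p\le q$. We split the jump into $p$ equal parts, replacing step 4 by
\begin{equation}\label{eq:x}
x_{t+1,i}=x_{t,i}-\eta_tA_t^{-1}m_{t,i}-\theta_t\,(x_{s_t,i}-\bar x_{s_t}),\qquad
\theta_t=\begin{cases}1/p,&t-s_t<p,\\0,&\text{otherwise.}\end{cases}
\end{equation}
The case $p=1$ is exactly Algorithm~\ref{alg}. For any $p$, the numbers of samples and messages are unchanged, each worker stores at most one more vector, and $\bar x_{t+1}=\bar x_t-\eta_tA_t^{-1}\bar m_t$.

\subsection{Convergence Analysis}
We use the metric of \citet{wu},
\[
\mathcal M_t=\frac1{4\eta_t^2}\|\bar x_{t+1}-\bar x_t\|^2+\frac1{4\rho^2}\|\nabla f(\bar x_t)-\bar m_t\|^2 .
\]

\begin{theorem}\label{th:2}
Under Assumptions \ref{ass:1}--\ref{ass:4}, run Algorithm~\ref{alg} with parameters \eqref{eq:par} and update \eqref{eq:x}, where $p\ge q/100$. Let $G'=4\sqrt{\sigma^2+G^2+\rho^2}$. Then for every $T\ge1$,
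\begin{equation}\label{eq:main1}
\frac1T\sum_{t=1}^T\E\|\nabla f(\bar x_t)\|\le G'\Big(\frac1T\sum_{t=0}^T\E\mathcal M_t\Big)^{1/2}
\end{equation}
and
\begin{equation}\label{eq:main2}
\frac1T\sum_{t=0}^T\E\mathcal M_t\le\frac1{\rho^2}\Big[\frac{12q}T+\frac1{(NT)^{2/3}}\Big]\Big[L\Delta+\frac{\sigma^2}2+\frac{2700}{b^2}(\sigma^2+\zeta^2)(1+\ln T)\Big].
\end{equation}
\end{theorem}

\begin{remark}
(Comparison) The choice $p=1$ is allowed for $q\le100$; the experiments of \citet{wu} use $q\le20$. Their bound is \eqref{eq:main2} with the larger quantity $3000\sigma^2+2700\zeta^2$ in place of $2700(\sigma^2+\zeta^2)$, after three misprints are corrected.
\begin{itemize}
\item Their pseudocode omits $A_0^{-1}$ in the first step, although their proof uses it.
\item Their sum of $\mathcal M_t$ stops at $T-1$, although the gradients run to $T$. Including $t=T$ only strengthens \eqref{eq:main2}.
\item They print $L\Delta/\rho$, where their proof gives $L\Delta/\rho^2$. The square is necessary for small $\rho$: scaling the losses and $\rho$ by $\lambda\to0$ leaves $\mathcal M_t$ unchanged and sends $L\Delta/\rho$ to zero.
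\end{itemize}
\end{remark}

\begin{remark}
(Complexity) Take $b=1$, $T\ge N^2$ and $p=q=\lceil(T/N^2)^{1/3}\rceil$. The first bracket in \eqref{eq:main2} is at most $25(NT)^{-2/3}$. For small $\epsilon$, an $\epsilon$-stationary point thus costs $\tilde O(N^{-1}\epsilon^{-3})$ samples per worker and $T/q=\tilde O(\epsilon^{-2})$ rounds. Every batch after the initial one has size one.
\end{remark}

\section{Conclusion}
The FAFED bound follows from three inequalities in one weighted norm, which control the local motion, the estimator and the descent. The averaging jump must be counted in the local motion. It is harmless for $q\le100$, it can destroy the rate for large $q$, and spreading it over the round restores the claimed complexities.

\begin{thebibliography}{99}\small
\bibitem[Chen et al.(2020)]{chen} X. Chen, X. Li, and P. Li. Toward communication efficient adaptive gradient method. \emph{ACM-IMS FODS}, 2020.
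\bibitem[Cheng et al.(2024)]{cheng} Z. Cheng, X. Huang, P. Wu, and K. Yuan. Momentum benefits non-IID federated learning simply and provably. \emph{ICLR}, 2024. arXiv:2306.16504.
\bibitem[Cutkosky and Orabona(2019)]{storm} A. Cutkosky and F. Orabona. Momentum-based variance reduction in non-convex SGD. \emph{NeurIPS}, 2019.
\bibitem[Huang et al.(2021)]{huang} F. Huang, J. Li, and H. Huang. SUPER-ADAM: Faster and universal framework of adaptive gradients. \emph{NeurIPS}, 2021.
\bibitem[Khanduri et al.(2021)]{stem} P. Khanduri, P. Sharma, H. Yang, M. Hong, J. Liu, K. Rajawat, and P. K. Varshney. STEM: A stochastic two-sided momentum algorithm achieving near-optimal sample and communication complexities for federated learning. \emph{NeurIPS}, 2021. arXiv:2106.10435.
\bibitem[McMahan et al.(2017)]{mcmahan} H. B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Ag\"uera y Arcas. Communication-efficient learning of deep networks from decentralized data. \emph{AISTATS}, 2017.
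\bibitem[Nedi\'c et al.(2017)]{nedic} A. Nedi\'c, A. Olshevsky, and W. Shi. Achieving geometric convergence for distributed optimization over time-varying graphs. \emph{SIAM Journal on Optimization}, 27(4), 2017.
\bibitem[Patel et al.(2022)]{patel} K. K. Patel, L. Wang, B. Woodworth, B. Bullins, and N. Srebro. Towards optimal communication complexity in distributed non-convex optimization. \emph{NeurIPS}, 2022.
\bibitem[Qin et al.(2026)]{qin} Z. Qin, Z. Zhang, Y. Liang, and J. Liu. DisMUSE: An efficient distributed singular-spectrum-based optimization approach with theoretical convergence guarantee. arXiv:2611.10212, 2026.
\bibitem[Reddi et al.(2021)]{reddi} S. Reddi, Z. Charles, M. Zaheer, Z. Garrett, K. Rush, J. Kone\v cn\'y, S. Kumar, and H. B. McMahan. Adaptive federated optimization. \emph{ICLR}, 2021.
\bibitem[Wang et al.(2026)]{wang} Z. Wang, A. Dadras, and A. Yurtsever. Adaptive federated optimization across smooth and nonsmooth regimes. arXiv:2610.39716, 2026.
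\bibitem[Wu et al.(2023)]{wu} X. Wu, F. Huang, Z. Hu, and H. Huang. Faster adaptive federated learning. \emph{AAAI}, 2023. arXiv:2212.00974.
\bibitem[Xin et al.(2021)]{xin} R. Xin, U. A. Khan, and S. Kar. A hybrid variance-reduced method for decentralized stochastic non-convex optimization. \emph{ICML}, 2021. arXiv:2102.06752.
\bibitem[Zhang et al.(2015)]{easgd} S. Zhang, A. Choromanska, and Y. LeCun. Deep learning with elastic averaging SGD. \emph{NeurIPS}, 2015.
\end{thebibliography}

\newpage
\section{Basic Lemmas}
Put $h_t=L\eta_t/\rho$. Then \eqref{eq:par} reads
\[
h_t^{-3}=\max\Big\{(12q)^3,\frac{t+3/2}{N^2}\Big\},\qquad \alpha_{t+1}=\kappa h_t^2,\qquad \kappa=\frac{60}{bN}+\frac1{12qN^2}\le\frac{120}{bN}.
\]
So $h_t$ is non-increasing from $h_{-1}:=h_0=1/(12q)$, and we have $\kappa h_t\le6$ and $\alpha_{t+1}\le1/2$. From $h_t^{-3}-h_{t-1}^{-3}\le N^{-2}$ we get
\begin{equation}\label{eq:h}
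\frac1{h_t}-\frac1{h_{t-1}}\le\frac{h_t^2}{N^2}\le\frac{h_t}{12qN^2},\qquad\text{and hence}\qquad \frac{h_t}{h_{t+2q}}\le1+2qh_0^3\le1.01 .
\end{equation}

For a random family $z$, and for a sequence of such families, define the norms
\[
|z|^2=\frac1N\sum_{i=1}^N\E\|z_i\|^2,\qquad \nn z^2=\sum_{t=0}^Th_t|z_t|^2 .
\]
A single vector or number counts as a constant family. Centering is an orthogonal projection, so $|\tilde z|\le|z|$. Terms with negative indices are omitted from all sums. For numbers $a_k\ge0$,
\begin{equation}\label{eq:win}
z_t=\sum_{k=t-n}^{t-1}h_ka_k\quad\Longrightarrow\quad\nn z\le\frac n{12q}\nn a .
\end{equation}
Indeed, Cauchy--Schwarz gives $h_tz_t^2\le nh_0^2\sum_{k=t-n}^{t-1}h_ka_k^2$, and each $k$ occurs for at most $n$ values of $t$.

Let $u_t=\rho A_t^{-1}\bar m_t$, $\ell_t=L|x_{t+1}-x_t|/h_t$ and $\nu^2=\sigma^2+\zeta^2$. We work with the numbers
\[
U=\nn u,\qquad R=\nn{\bar m-\nabla f(\bar x)},\qquad D=\nn{\tilde m},\qquad S=\nn{\kappa h}.
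\]
They are finite because the sample gradients have bounded second moments.

\begin{lemma}\label{lem:1}
$L\nn{\tilde x}\le\frac1{54}(U+\nu S)$ and $\nn\ell+\sigma S\le\frac73(U+\nu S)$.
\end{lemma}

\begin{proof}
Write $s=s_t$ and $y_t=\sum_{k=s-q}^{t-1}h_k|\tilde m_k|$. By \eqref{eq:win}, $\nn y\le D/6$. Centering \eqref{eq:x} gives, for $s\le j\le s+q$,
\[
\tilde x_j=\Big(1-\sum_{k=s}^{j-1}\theta_k\Big)\tilde x_s-\sum_{k=s}^{j-1}\eta_kA_k^{-1}\tilde m_k .
\]
The bracket lies in $[0,1]$ and vanishes at the end of each round, and $\tilde x_0=0$. Since $A_k\succeq\rho I$, we obtain
\begin{equation}\label{eq:move}
L|\tilde x_t|\le y_t,\qquad h_t\ell_t\le h_t(|u_t|+|\tilde m_t|)+\theta_ty_s .
\end{equation}

Let $\hat g(x)=(\nabla f_i(x_i;\mathcal B_{k+1,i}))_i$ and $\alpha=\alpha_{k+1}$. Step 6 can be written as
\[
m_{k+1}=(1-\alpha)m_k+[\hat g(x_{k+1})-\hat g(x_k)]+\alpha[\hat g(x_k)-\hat g(\bar x_k)]+\alpha\hat g(\bar x_k).
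\]
The batch is independent of $x_k$ and $x_{k+1}$, and $|\hat g(\bar x_k)-\nabla f(\bar x_k)|\le\nu$ by Assumption~\ref{ass:1}. Centering and using Assumption~\ref{ass:2}, we get
\[
|\tilde m_{k+1}|\le|\tilde m_k|+h_k\ell_k+\kappa h_k^2(y_k+\nu).
\]
Sum this over $s\le k<t$, starting from $\tilde m_s=0$. By \eqref{eq:move}, $\sum_k\theta_k\le1$ and $\kappa h_k\le6$,
\[
|\tilde m_t|\le y_t+\sum_{k=s}^{t-1}h_k\big(|u_k|+\nu\kappa h_k+6y_k\big).
\]
Now \eqref{eq:win} gives $D\le\frac D6+\frac1{12}(U+\nu S+D)$, that is,
\begin{equation}\label{eq:D}
D\le\tfrac19(U+\nu S).
\end{equation}
The first claim follows from $L\nn{\tilde x}\le D/6$.

For the second claim, \eqref{eq:move} gives $\nn\ell\le U+D+J$, where $J^2=\sum_{t\le T}\theta_t^2y_{s_t}^2/h_t$ is the contribution of the jumps. In each round $\sum_t\theta_t^2=1/p$. Applying Cauchy--Schwarz to $y_s$ and then \eqref{eq:h}, we have
\begin{equation}\label{eq:J}
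J^2\le\sum_{q\mid s,\ 0<s\le T}\frac{q\,h_{s-q}}{p\,h_{s+q}}\sum_{k=s-q}^{s-1}h_k|\tilde m_k|^2\le1.01\,\frac qp\,D^2 .
\end{equation}
Since $q\le100p$, we get $J\le11D$; this is the only use of that hypothesis. So $\nn\ell\le U+12D$, and the claim follows from \eqref{eq:D} and $\sigma\le\nu$.
\end{proof}

\begin{lemma}\label{lem:2}
The error $e_t=\bar m_t-\frac1N\sum_i\nabla f_i(x_{t,i})$ satisfies $\nn e\le\frac25\sigma+\frac19(\nn\ell+\sigma S)$.
\end{lemma}

\begin{proof}
Let $\varepsilon_i(x)=\nabla f_i(x;\mathcal B_{t+1,i})-\nabla f_i(x)$ and $\alpha=\alpha_{t+1}$. Step 3 preserves $\bar m$, so for every $t$,
\[
e_{t+1}=(1-\alpha)e_t+\frac1N\sum_i\big[\varepsilon_i(x_{t+1,i})-\varepsilon_i(x_{t,i})+\alpha\varepsilon_i(x_{t,i})\big].
\]
Given the past, the last term is an average of $bN$ independent centered vectors. Assumptions~\ref{ass:1} and \ref{ass:2} and the triangle inequality give
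\begin{equation}\label{eq:var}
|e_{t+1}|^2\le(1-\alpha)^2|e_t|^2+\frac{(h_t\ell_t+\alpha\sigma)^2}{bN}.
\end{equation}
Divide by $h_t$, and use $(1-\alpha)^2\le1-\frac32\kappa h_t^2$ together with \eqref{eq:h}:
\[
\frac{|e_{t+1}|^2}{h_t}\le\frac{|e_t|^2}{h_{t-1}}+\frac{h_t}{bN}\Big[(\ell_t+\sigma\kappa h_t)^2-90|e_t|^2\Big].
\]
Since $B=bq$, we have $|e_0|^2/h_0\le12\sigma^2/(bN)$. Summing over $0\le t\le T$ yields
\[
90\nn e^2\le12\sigma^2+(\nn\ell+\sigma S)^2,
\]
and the lemma follows by taking square roots.
\end{proof}

\section{Proof of Theorem \ref{th:2}}
\begin{proof}
By smoothness, $R\le\nn e+L\nn{\tilde x}$. The two lemmas therefore give
\begin{equation}\label{eq:R}
R\le\tfrac25\sigma+\tfrac5{18}(U+\nu S)\le\tfrac13U+W,\qquad W:=\tfrac25\sigma+\tfrac3{10}\nu S .
\end{equation}
We have $\bar x_{t+1}=\bar x_t-h_tu_t/L$ and $\langle\bar m_t,u_t\rangle\ge\|u_t\|^2$. As $f$ is $L$-smooth and $h_t\le1/12$,
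\[
Lf(\bar x_{t+1})\le Lf(\bar x_t)-\tfrac{23}{24}h_t\|u_t\|^2+h_t\langle\bar m_t-\nabla f(\bar x_t),u_t\rangle .
\]
Taking expectations and summing gives $\frac{23}{24}U^2\le L\Delta+RU$. Add four times this inequality to $U^2+R^2$ and insert \eqref{eq:R}:
\begin{align*}
U^2+R^2&\le4L\Delta+R^2+4RU-\tfrac{17}6U^2\\
&\le4L\Delta+W^2+\tfrac{14}3UW-\tfrac{25}{18}U^2\\
&\le4L\Delta+5W^2\ \le\ 4L\Delta+2\sigma^2+\tfrac34\nu^2S^2 .
\end{align*}
The last line maximizes over $U$ and then applies Cauchy--Schwarz to $W$. The left side equals $4\rho^2\sum_{t=0}^Th_t\E\mathcal M_t$, and $h_t\ge h_T$. The formula for $h_t$ gives
\[
\frac1{h_T}\le12q+\frac{T^{1/3}}{N^{2/3}},\qquad
S^2=\kappa^2\sum_{t=0}^Th_t^3\le\sum_{t=0}^T\frac{\kappa^2N^2}{\max\{2,t\}}\le\frac{120^2}{b^2}(1+\ln T).
\]
Dividing by $4\rho^2h_TT$ proves \eqref{eq:main2}.

For \eqref{eq:main1}, note that $\bar v_{s_t}$ is a convex combination of squared batch gradients. Hence
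\[
\E\|A_t\|^2\le2\E\|\bar v_{s_t}\|_1+2\rho^2\le2(\sigma^2+G^2+\rho^2).
\]
Since $\|A_t\|\ge\rho$, we also have
\[
\|\nabla f(\bar x_t)\|\le\frac{\|A_t\|}\rho\big(\|u_t\|+\|\nabla f(\bar x_t)-\bar m_t\|\big)\le\|A_t\|\sqrt{8\mathcal M_t}.
\]
Taking expectations, averaging over $1\le t\le T$ and applying Cauchy--Schwarz proves \eqref{eq:main1}.
\end{proof}

\begin{remark}\label{rem:batch}
(Keeping the original averaging) Theorem~\ref{th:2} also holds for $p=1$ and any $q$, if $\mathcal B_{t+1,i}$ has size $\tau b$ whenever $q\mid t$, where $\tau=\lceil q/100\rceil$. The bound \eqref{eq:D} is unaffected. At those times the noise term in \eqref{eq:var} is divided by $\tau$, so Lemma~\ref{lem:2} holds with $U+D+J/\sqrt\tau$ in place of $\nn\ell$. By \eqref{eq:J} this is again at most $U+12D$, and the rest of the proof is the same. This variant uses at most $1\%$ more samples per round, but it needs one large batch in each.
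\end{remark}

\end{document}
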